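# Every Graph Has Generalized KKT Points with Support Ω(√n) for Most Values of the Motzkin-Straus Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Karush-Kuhn-Tucker (KKT) points of the parametric Motzkin-Straus program, whose objective is $x^\top(A+cI)x$, are node weightings that make an induced subgraph regular in a weighted sense. The uniform ones correspond to regular induced subgraphs, for which only logarithmic size is known to be guaranteed. We prove that every graph on $n$ nodes has, for at least half of the values $c\in[0,1]$, a generalized KKT point $x$ with $\|x\|_2^{-2}\ge\sqrt n/4$. Its support therefore has at least $\sqrt n/4$ nodes. More generally, if the average degree is $d$, then the bound $\varepsilon n/(90\sqrt{1+d/L})$ holds for all but an $\varepsilon$-fraction of any parameter interval of length $L$. The exceptional values may depend on the graph. We also construct graphs showing that, for $c\in[0,1]$ and fixed $\varepsilon$, this bound on $\|x\|_2^{-2}$ is optimal up to a factor $O(\log^{5/2}d)$. As a consequence of the lower bound, the replicator dynamics of every graph has $2^{\Omega(\sqrt n)}$ stationary points for most $c\in[0,1]$.

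## 1 Introduction

Let $G$ be a graph with $n$ nodes, adjacency matrix $A$ and average degree $d$. Motzkin and Straus [12] expressed the clique number of $G$ through the maximum of $x^\top Ax$ on the standard simplex $\Delta_n$. From this they derived Turán's theorem, one form of which says that $G$ has an independent set with at least $n/(d+1)$ nodes. Bomze [4] and Bomze, Budinich, Pelillo and Rossi [5] embedded their program in the family

$$\max_{x\in\Delta_n}\ f_c(x)=x^\top(A+cI)x,\qquad c\in\mathbb R. \tag{1}$$

Beretta, Torcinovich and Pelillo [3] asked what the generalized KKT points of (1), rather than its optima, reveal about $G$. These are the points $x$ at which $(Ax)_i+cx_i$ is constant on the support of $x$. The uniform distribution on a set $S$ is such a point exactly when $S$ induces a regular subgraph [4], [3, Proposition 4]. Every non-empty set is the support of such a point when $|c|$ is large enough, whereas simple configurations are excluded when $c$ is $0$ or $1$ [3, Propositions 7 and 8]. This leaves a basic question open. When $c$ stays bounded, how large a substructure are these points guaranteed to detect in an arbitrary graph?

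For uniform weights this is a problem of Erdős, Fajtlowicz and Staton [7], who asked whether every graph has a regular induced subgraph of size much larger than $\log n$. Ramsey's theorem gives $\frac12\log_2 n$. In the other direction, Alon, Krivelevich and Sudakov [2], refining an argument of Bollobás, found graphs in which the size is at most $\sqrt n$ times a power of $\log n$. Dyson and McKay removed the logarithmic factor; see [11] for an account. For arbitrary weights and bounded $c$, we know of no earlier general lower bound beyond those supplied by cliques and independent sets.

We answer the question for typical $c$. We measure a point by its *effective support* $\|x\|_2^{-2}$, which is at most the size of its support and gives little credit to nodes of negligible weight. Let $\sigma_c(G)$ be the largest effective support of a generalized KKT point. Theorems 2 and 3 show that, for every graph and every interval $J$ of length $L>0$,

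$$\int_0^1\frac{dc}{\sigma_c(G)}\le\frac2{\sqrt n},\qquad\qquad \frac1L\int_J\frac{dc}{\sigma_c(G)}\le\frac{90}{n}\sqrt{1+\frac dL}.$$

Thus, for most $c\in[0,1]$, Ramsey's $\log n$ is replaced by $\sqrt n$, and Turán's $n/(d+1)$ by $n/\sqrt{d+1}$. Theorem 4 and Corollary 2 show that both orders of magnitude are optimal for the effective support, up to logarithmic factors. Theorem 5 gives $2^{\Omega(n/\sqrt{d+1})}$ generalized KKT points, again for most $c\in[0,1]$.

The exceptional set of parameters may depend on $G$. We do not obtain these bounds at a prescribed value such as $c=0$ or $c=\frac12$, and we do not settle the problem of Erdős, Fajtlowicz and Staton. Our lower bounds also hold for edge-weighted graphs, and in that setting exceptional values really occur (Proposition 2).

The lower bounds rest on $n$ minimax values of $f_c$, each attained at a generalized KKT point. As $c$ grows, each value increases at speed $\|x\|_2^2$, where $x$ is a point attaining it. An analogue of Weyl's eigenvalue inequality shows that most of these values must increase slowly, so the corresponding points must be spread out.

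The tools are classical. The substitution $x_i=u_i^2$ is standard in population genetics [1]. The minimax values are those of Lusternik and Schnirelmann [13], and they have been used for other nonlinear eigenvalue problems on graphs [6, 15]. Controlling a critical point through the derivative of a minimax value is the idea behind Struwe's monotonicity trick [14].

## 2 Notation

We write $[n]=\{1,\dots,n\}$, and we denote by $\mathbf 1$ the all-ones vector and by $\|\cdot\|$ the Euclidean norm. The standard simplex is $\Delta_n=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$, and $\operatorname{supp}(x)=\{i:x_i\neq0\}$. Sets of parameters are measured by Lebesgue measure.

Graphs are undirected and have no loops. For a non-empty set $S$ of nodes, $G[S]$ is the induced subgraph and $A_S$ is its adjacency matrix. A *weighted graph* is given by a symmetric matrix $A$ with zero diagonal and entries in $[0,1]$, and its degrees are the row sums of $A$. The results of Sections 3, 4, 5 and 7 hold for weighted graphs with the same proofs.

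## 3 Parametric Motzkin-Straus Programs

We take as a definition the description given in [3, Proposition 2].

**Definition 1.** A point $x\in\Delta_n$ is a *generalized KKT point* of (1), written $x\in\mathrm{gKKT}(G,c)$, if

$$(Ax)_i+cx_i=f_c(x)\qquad\text{for every }i\in\operatorname{supp}(x). \tag{2}$$

It is a *KKT point* if, in addition, $(Ax)_i\le f_c(x)$ for every $i\notin\operatorname{supp}(x)$.

Condition (2) holds as soon as its left-hand side is constant on the support, since $f_c(x)$ is the $x$-weighted mean of that side.

**Definition 2.** The *effective support* of $x\in\Delta_n$ is $\sigma(x)=\|x\|^{-2}$. We set

$$\sigma_c(G)=\max\{\sigma(x):x\in\mathrm{gKKT}(G,c)\}.$$

By the Cauchy-Schwarz inequality, $1\le\sigma(x)\le|\operatorname{supp}(x)|$. Equality holds on the right exactly when $x$ is uniform on its support.

The vertices of $\Delta_n$ always satisfy (2). The pairs $(c,x)$ satisfying (2) form a closed set, defined by the equations $x_i\big((Ax)_i+cx_i-f_c(x)\big)=0$. Hence the maximum in Definition 2 exists, and $c\mapsto\sigma_c(G)$ is upper semicontinuous and therefore measurable.

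**Proposition 1.** *Let $c\in\mathbb R$.*

(a) *Every element of $\mathrm{gKKT}(G[S],c)$, extended by zeros, belongs to $\mathrm{gKKT}(G,c)$. In particular, $\sigma_c(G[S])\le\sigma_c(G)$.*

(b) *If $G$ is the disjoint union of $G_1,\dots,G_s$, then $\sigma_c(G)\le\sum_\ell\sigma_c(G_\ell)$.*

*Proof.* (a): Condition (2) involves only the subgraph induced by the support, as observed in [3, Theorem 1].

(b): Let $x\in\mathrm{gKKT}(G,c)$. Write $x=\sum_\ell m_\ell x^{(\ell)}$, where $x^{(\ell)}$ is a probability vector on $G_\ell$ and the terms with $m_\ell=0$ are omitted. Then $x^{(\ell)}\in\mathrm{gKKT}(G_\ell,c)$, and

$$1=\Big(\sum_\ell m_\ell\Big)^2\le\Big(\sum_\ell m_\ell^2\|x^{(\ell)}\|^2\Big)\Big(\sum_\ell\sigma(x^{(\ell)})\Big)\le\|x\|^2\sum_\ell\sigma_c(G_\ell).\qquad\square$$

## 4 Minimax Values

Let $\Sigma$ be the family of closed sets $X=-X$ contained in the unit sphere of $\mathbb R^n$. The *genus* $\gamma(X)$ of a non-empty $X\in\Sigma$ is the least $k$ for which there is a continuous odd map $X\to\mathbb R^k\setminus\{0\}$. We put $\gamma(\emptyset)=0$. The genus is monotone under inclusion and satisfies $\gamma(X\cup Y)\le\gamma(X)+\gamma(Y)$, and the whole sphere has genus $n$ [13, Chapter 7].

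**Definition 3.** For a polynomial $f$ on $\mathbb R^n$, let $\hat f(u)=f(u_1^2,\dots,u_n^2)$. The *minimax values* of $f$ are

$$\lambda_j[f]=\inf_{X\in\Sigma,\ \gamma(X)\ge j}\ \max_{u\in X}\hat f(u),\qquad j\in[n].$$

We abbreviate $\lambda_j(c)=\lambda_j[f_c]$.

We use the following form of the theorem of Lusternik and Schnirelmann [13, Chapter 8].

**Theorem 1.** *The numbers $\lambda_1[f]\le\dots\le\lambda_n[f]$ are critical values of $\hat f$ on the unit sphere. If $\hat f$ has finitely many critical points on the sphere, then these numbers are pairwise distinct.*

Let $u$ be a unit vector, and put $x_i=u_i^2$. Since $\partial_i\hat f(u)=2u_i\,\partial_if(x)$, the point $u$ is critical on the sphere if and only if $\partial_if(x)$ is constant on $\operatorname{supp}(x)$. Consequently, for every $j$ and $c$ there is a point $x\in\mathrm{gKKT}(G,c)$ with $f_c(x)=\lambda_j(c)$.

By definition, $\lambda_j[f]\le\lambda_j[f']$ whenever $f\le f'$ on $\Delta_n$. Also, $\lambda_j[p+Rf]=p+R\lambda_j[f]$ for $p\in\mathbb R$ and $R\ge0$. It follows that $\lambda_j(c)$ is non-decreasing and $1$-Lipschitz in $c$.

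Put $g(x)=\|x\|^2$, so that $f_{c+L}=f_c+Lg$.

**Lemma 1.** *For every $j\in[n]$ we have $\lambda_j[g]=1/(n+1-j)$ and $\lambda_j[-g]=-1/j$.*

*Proof.* The critical points of $\hat g$ correspond to the uniform distributions on the non-empty subsets of $[n]$. They are finite in number, and their values are $1,\frac12,\dots,\frac1n$. By Theorem 1, the minimax values of $g$ are these $n$ numbers in increasing order. The same argument applies to $-g$. $\square$

The next lemma is the analogue of Weyl's inequality. Raising the parameter by $L$ can raise $f_c$ by as much as $L$. After a shift of the index, its effect on the minimax values is much smaller.

**Lemma 2.** *Let $c\in\mathbb R$ and $L\ge0$. For all integers $j\ge1$ and $K\ge0$ with $j+K\le n$,*

$$\lambda_j(c+L)\le\lambda_{j+K}(c)+\frac L{K+1}.$$

*Proof.* Fix $b>1/(K+1)$, and let $Y$ be the set of unit vectors with $\hat g\ge b$. If $\gamma(Y)\ge K+1$, then $\lambda_{K+1}[-g]\le-b$, contrary to Lemma 1. So $\gamma(Y)\le K$.

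Let $X\in\Sigma$ have genus at least $j+K$, and put $X'=X\cap\{\hat g\le b\}$. Since $X\subseteq X'\cup Y$, we have $\gamma(X')\ge j$. Therefore

$$\lambda_j(c+L)\le\max_{X'}(\hat f_c+L\hat g)\le\max_X\hat f_c+Lb.$$

Take the infimum over $X$, and then let $b$ decrease to $1/(K+1)$. $\square$

We now relate the growth of $\lambda_j(c)$ to the effective support.

**Lemma 3.** *There is a finite set $Z\subset\mathbb R$, depending on $G$, with the following property. If $c\notin Z$ and $x\in\mathrm{gKKT}(G,c)$ satisfies $f_c(x)=\lambda_j(c)$, then $\lambda_j'(c)=\|x\|^2$. Consequently, for all $a\le b$ and every $j\in[n]$,*

$$\int_a^b\frac{dc}{\sigma_c(G)}\le\lambda_j(b)-\lambda_j(a). \tag{3}$$

*Proof.* For each non-empty $S\subseteq[n]$, consider the rational function

$$w_S(c)=\mathbf 1^\top(A_S+cI)^{-1}\mathbf 1.$$

It is not identically zero, because $c\,w_S(c)\to|S|$ as $c\to\infty$. Put $r_S=1/w_S$. Let $Z$ consist of the values of $c$ at which some $A_S+cI$ is singular, some $w_S$ vanishes, or two non-identical functions $r_S$ and $r_T$ agree. This set is finite.

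Let $c\notin Z$, and let $x\in\mathrm{gKKT}(G,c)$ have support $S$. By (2), the restriction of $x$ to $S$ equals $f_c(x)(A_S+cI)^{-1}\mathbf 1$. Summing its entries gives $f_c(x)=r_S(c)$. Hence

$$r_S'(c)=r_S(c)^2\,\mathbf 1^\top(A_S+cI)^{-2}\mathbf 1=\|x\|^2.$$

On each component of $\mathbb R\setminus Z$, the functions $r_S$ are continuous, and any two of them either coincide or differ everywhere. The function $\lambda_j$ is continuous, and at each point of the component it agrees with one of them. It therefore agrees with a single one on the whole component. If $f_c(x)=\lambda_j(c)$, that function is $r_S$, so $\lambda_j'(c)=\|x\|^2$.

Such a point $x$ exists for every $c$. Thus $\lambda_j'(c)\ge1/\sigma_c(G)$ outside $Z$, and integration gives (3). $\square$

## 5 Large Supports

We begin with the interval $[0,1]$ and a bound that depends only on $n$.

**Theorem 2.** *Every graph $G$ on $n$ nodes satisfies*

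$$\int_0^1\frac{dc}{\sigma_c(G)}\le\frac2{\sqrt n}.$$

*In particular, the set of $c\in[0,1]$ with $\sigma_c(G)\ge\sqrt n/4$ has measure at least $\frac12$.*

*Proof.* On $\Delta_n$ we have $f_0\ge0$ and $f_1\le1$. So $\lambda_j(0)\ge0$ and $\lambda_j(1)\le1$ for every $j$. Let $K=\lfloor\sqrt n\rfloor$. Apply Lemma 2 to the first $n-K$ values $\lambda_j(1)$, and bound the remaining $K$ values by $1$. This gives

$$\sum_{j=1}^n\lambda_j(1)\le\sum_{j=K+1}^n\lambda_j(0)+\frac{n-K}{K+1}+K\le\sum_{j=1}^n\lambda_j(0)+2\sqrt n.$$

Averaging (3) over $j$ proves the first assertion. The second follows from Markov's inequality. $\square$

Sparse graphs admit a stronger bound, because their middle minimax values lie closer together. The following lemma isolates this effect.

**Lemma 4.** *Let $a,p\in\mathbb R$ and $R>0$ satisfy $|f_a(x)-p|\le R\|x\|^2$ for every $x\in\Delta_n$. If $0<L\le2R$, then*

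$$\int_a^{a+L}\frac{dc}{\sigma_c(G)}\le\frac{14\sqrt{RL}}n.$$

*Proof.* Put $\kappa=\frac n7\sqrt{L/R}$ and $K=\lfloor\kappa\rfloor$, and note that $\kappa\le n/3$. If $K=0$, the integral is at most $L\le L/\kappa=7\sqrt{RL}/n$. We may therefore assume that $K\ge1$, and then $n\ge3$.

Let $j_0=\lceil n/4\rceil$ and $j_1=n+1-j_0$. Since $p-Rg\le f_a\le p+Rg$, Lemma 1 gives

$$\lambda_{j_1}(a)-\lambda_{j_0}(a)\le\frac{2R}{j_0}\le\frac{8R}n.$$

Moreover, $j_1-j_0\ge(n-1)/2\ge n/3\ge K$. Hence at least $n/(6K)$ consecutive steps of length $K$ fit between $j_0$ and $j_1$. For one of these steps,

$$\lambda_{j+K}(a)-\lambda_j(a)\le\frac{48RK}{n^2}.$$

By (3) and Lemma 2, the integral is at most

$$\frac{48RK}{n^2}+\frac L{K+1}\le\frac{48R\kappa}{n^2}+\frac L\kappa\le\frac{14\sqrt{RL}}n.\qquad\square$$

**Lemma 5.** *Let $D>0$, and suppose that $G$ has $n$ nodes and maximum degree at most $D$. For every interval $J$ of length $L>0$,*

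$$\int_J\frac{dc}{\sigma_c(G)}\le\frac{2L+14\sqrt{5DL}}n.$$

*Proof.* Suppose first that $|c|\ge4D$, and let $y=(I+A/c)^{-1}\mathbf 1$. The Neumann series gives $|y_i-1|\le\frac13$ for every $i$. So $x=y/(\mathbf 1^\top y)$ is a generalized KKT point whose entries are at most $2/n$. Hence $1/\sigma_c(G)\le2/n$, and these parameters contribute at most $2L/n$.

The remaining parameters lie in $J\cap[-4D,4D]$, an interval of length at most $\min\{L,8D\}$. If this length is positive, let $a$ be the left endpoint. The spectral norm of $A$ is at most $D$, so $|f_a(x)|\le5D\|x\|^2$. Apply Lemma 4 with $p=0$ and $R=5D$. $\square$

**Theorem 3.** *Let $G$ have $n$ nodes and average degree $d$, and let $J\subset\mathbb R$ be an interval of length $L>0$. Then*

$$\frac1L\int_J\frac{dc}{\sigma_c(G)}\le\frac{90}n\sqrt{1+\frac dL}.$$

*Consequently, for every $\varepsilon\in(0,1)$ and every $c\in J$ outside a set of measure at most $\varepsilon L$, there is a point $x\in\mathrm{gKKT}(G,c)$ with*

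$$|\operatorname{supp}(x)|\ge\sigma(x)\ge\frac{\varepsilon n}{90\sqrt{1+d/L}}.$$

*Proof.* If $d=0$, then $\sigma_c(G)=n$ for every $c$. Otherwise, let $U$ be the set of nodes of degree at most $2d$, so that $|U|\ge n/2$. For every non-empty $T\subseteq U$, Lemma 5 and the Cauchy-Schwarz inequality give

$$\frac1L\int_J\frac{dc}{\sigma_c(G[T])}\le\frac{2+14\sqrt{10d/L}}{|T|}\le\frac{45}{|T|}\sqrt{1+\frac dL}. \tag{4}$$

Take $T=U$ and apply Proposition 1(a). The last assertion follows from Markov's inequality. $\square$

The interval in Theorem 3 may be very short. We thus obtain information near every prescribed parameter.

**Corollary 1.** *Let $G$ have $n$ nodes and average degree $d$. For every $c_0\in\mathbb R$ and every $k$ with $0<k\le n/180$, there is a value $c$ such that*

$$0\le c-c_0\le d\,(180k/n)^2\qquad\text{and}\qquad\sigma_c(G)\ge k.$$

*Proof.* The case $d=0$ is trivial. Otherwise, apply Theorem 3 to $J=[c_0,c_0+L]$ with $L=d(180k/n)^2$. Since $d/L\ge1$, the mean of $1/\sigma_c(G)$ on $J$ is at most $1/(\sqrt2\,k)$. $\square$

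In particular, if $k=o(\sqrt n)$, then adding a suitable $o(1)$ to the diagonal of the original Motzkin-Straus program produces an exact generalized KKT point with effective support at least $k$.

## 6 Sharpness

We first give three elementary examples. For weighted graphs, the first shows that Theorem 2 is optimal up to a constant factor, and the second shows that exceptional parameters cannot be excluded. The third shows that the lower bounds on effective support fail for ordinary KKT points.

**Proposition 2.**

(a) *Let $a_{ij}=(i+j)/(2n)$ for $i\ne j$. For every $c\in[0,1]$, every generalized KKT point has support of size at most $3\sqrt n$.*

(b) *Let $a_{ij}=3^{-\max\{i,j\}}$ for $i\ne j$. For $c=0$, every generalized KKT point has support of size at most $2$.*

(c) *If $G$ is a star and $c\in[0,1]$, then every KKT point has effective support at most $16$.*

*Proof.* (a): By (2), there is a number $\mu$ such that $i/(2n)+(c-i/n)x_i=\mu$ on the support $S$. Hence $\sum_{i\in S}|i-2n\mu|\le2n$. The elements of $S$ are distinct integers, so this sum is at least $(|S|^2-1)/4$. Thus $|S|^2\le8n+1\le9n$.

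(b): Suppose that $i<j<k$ are the three smallest elements of the support. Every later node contributes equally to $(Ax)_i$, $(Ax)_j$ and $(Ax)_k$. Equality of the first two gives $x_i=x_j$. Equality of the first and the third then gives $3^{-j}x_i+3^{-k}x_k=2\cdot3^{-k}x_i$. This is impossible because $3^{-j}\ge3\cdot3^{-k}$.

(c): Let node $1$ be the center. At a KKT point, $1-x_1\le f_c(x)\le2x_1+\|x\|^2$. Therefore $1\le4\|x\|$. $\square$

For unweighted graphs we have the following bound, which holds for all values of $c$ simultaneously.

**Theorem 4.** *For every integer $h\ge1$ there is an unweighted graph $H$ on $N=2^h$ nodes such that*

$$\sigma_c(H)\le560\,h\sqrt{N(h^3+|c|)}\qquad\text{for every }c\in\mathbb R.$$

As in [2], we use a random graph in which degrees are unlikely to coincide. Here, however, all real weight vectors must be controlled at once. We choose a graph for which every vector $Ax$ has a short approximate description, and we take a union bound over the descriptions.

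The nodes of $H$ are the binary words of length $h$. For a node $i$, let $i_\ell$ be its $\ell$-th letter and $i|\ell$ its prefix of length $\ell$. For a non-empty word $w$, let $\overline w$ be the word obtained by changing its last letter.

For every node $i$ and every $\ell\in[h]$, choose a label $\xi_{i\ell}\in[N]$ uniformly and independently. If two nodes $i$ and $j$ first differ at position $\ell$, with $i_\ell=0$ and $j_\ell=1$, we declare

$$i\sim j\quad\Longleftrightarrow\quad\xi_{j\ell}\le\xi_{i\ell}. \tag{5}$$

**Definition 4.** Let $\rho\in\{0,\dots,h\}$, and put $r=2^\rho$ and $t=32h^2r$. A *sketch of order $\rho$* consists of an integer $z\in\{0,\dots,ht\}$ and, for every non-empty binary word $w$ of length at most $h$, a non-decreasing function $Q_w:\{0,\dots,N\}\to\mathbb Z$. We require that $Q_w(0)=0$ and $\sum_wQ_w(N)\le ht$.

The *score* of a node $i$ is $\Phi(i)=\sum_{\ell=1}^h\Phi_\ell(i)$, where, with $w=i|\ell$,

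$$\Phi_\ell(i)=\begin{cases}Q_{\overline w}(\xi_{i\ell})&\text{if }i_\ell=0,\\ Q_{\overline w}(N)-Q_{\overline w}(\xi_{i\ell}-1)&\text{if }i_\ell=1.\end{cases}$$

For $1\le\ell\le\rho$, divide $[N]$ into $2r/2^\ell$ intervals of equal length, called the *blocks of level $\ell$*. Such a block $\{\alpha+1,\dots,\beta\}$ is *heavy* for a word $w$ of length $\ell$ if $Q_w(\beta)-Q_w(\alpha)\ge4h$. The sketch *accepts* a node $i$ if:

- (A1) $z\le\Phi(i)<z+4h$;
- (A2) for every $1\le\ell\le\rho$, the block of level $\ell$ containing $\xi_{i\ell}$ is heavy for $i|\ell$.

The set of sketches does not depend on the labels. Whether a given sketch accepts $i$ depends only on the labels of $i$.

**Lemma 6.** *The labels can be chosen so that, for every $\rho$, every sketch of order $\rho$ accepts at most $6hN/r+128h^4r$ nodes.*

*Proof.* Fix a sketch of order $\rho$. We first bound the expected number of accepted nodes.

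For a word $w$ of length $\ell\in[\rho]$, let $E_w$ be the union of the blocks of level $\ell$ that are heavy for $w$ but not for $\overline w$. Put $p_w=|E_w|/N$. The sets $E_w$ and $E_{\overline w}$ are disjoint, so $p_w+p_{\overline w}\le1$. For a word $v$ of length at most $\rho$, let $P_v$ be the product of $p_w$ over the non-empty prefixes $w$ of $v$. By induction on $\ell$,

$$\sum_{|v|=\ell}P_v\le1\qquad\text{for }0\le\ell\le\rho. \tag{6}$$

There are two ways for a node $i$ to be accepted. In the first, $\xi_{i\ell}\in E_{i|\ell}$ for all $\ell\le\rho$. This has probability $P_{i|\rho}$. Each word of length $\rho$ is a prefix of $N/r$ nodes, so by (6) the expected number of such nodes is at most $N/r$.

In the second, there is a first level $\ell\le\rho$ with $\xi_{i\ell}\notin E_w$, where $w=i|\ell$. By (A2), the block containing $\xi_{i\ell}$ is then heavy for $\overline w$. Condition on all labels of $i$ other than $\xi_{i\ell}$. The score is monotone in $\xi_{i\ell}$, so the values of this label that satisfy (A1) form an interval.

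This interval meets at most two blocks that are heavy for $\overline w$. Indeed, suppose that it meets three, and let $\{\alpha+1,\dots,\beta\}$ be the middle one. Then the interval contains both $\alpha$ and $\beta+1$. The scores at these two values differ by at least $Q_{\overline w}(\beta)-Q_{\overline w}(\alpha)\ge4h$, which contradicts (A1).

Hence $i$ is accepted in the second way, at level $\ell$, with probability at most $P_{i|(\ell-1)}\,2^\ell/r$. Each word of length $\ell-1$ is a prefix of $2N/2^\ell$ nodes. By (6), these probabilities sum over $i$ to at most $2N/r$. The number $X$ of accepted nodes therefore satisfies

$$\mathbb EX\le(2\rho+1)N/r\le3hN/r.$$

Since $X$ is a sum of independent indicators, $\mathbb Ee^X\le e^{(e-1)\mathbb EX}\le e^{2\mathbb EX}$. Markov's inequality gives

$$\mathbb P\big(X>6hN/r+4h^2t\big)\le e^{-4h^2t}.$$

It remains to count the sketches. The functions $Q_w$ are specified by listing their unit jumps. There are at most $ht$ jumps, and each is one of fewer than $2N^2$ pairs consisting of a word and a position. So the number of sketches of order $\rho$ is at most

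$$(ht+1)(2N^2)^{ht}\le2^{4h^2t}\le e^{3h^2t}.$$

The probability that some sketch of some order violates its bound is thus at most $(h+1)e^{-32h^4}<1$. Finally, $4h^2t=128h^4r$. $\square$

*Proof of Theorem 4.* Choose the labels as in Lemma 6. Let $x\in\mathrm{gKKT}(H,c)$ and $\rho\in\{0,\dots,h\}$. We claim that

$$\sigma(x)\le\frac{24hN}r+512\,h(h^3+|c|)\,r. \tag{7}$$

This is clear if $\sigma(x)\le128|c|hr$, so assume the opposite.

For a word $w$ of length $\ell\in[h]$, define

$$F_w(\xi)=\sum_{j:\ j|\ell=w,\ \xi_{j\ell}\le\xi}x_j,\qquad Q_w(\xi)=\lfloor tF_w(\xi)\rfloor.$$

Since $\sum_wF_w(N)=h$, the functions $Q_w$ satisfy the requirements of Definition 4. By (5), replacing each $Q_w$ by $tF_w$ in the score of $i$ gives exactly $t(Ax)_i$. The replacement changes each $\Phi_\ell(i)$ by less than $1$, so

$$|\Phi(i)-t(Ax)_i|<h. \tag{8}$$

Let $S'$ be the set of nodes $i\in\operatorname{supp}(x)$ with $|c|x_i\le h/t$. The total weight outside $S'$ is at most

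$$\frac{|c|t}h\|x\|^2=\frac{32|c|hr}{\sigma(x)}\le\frac14.$$

By (2) and (8), every $i\in S'$ satisfies $|\Phi(i)-tf_c(x)|<2h$. Complete the sketch by setting $z=\min_{i\in S'}\Phi(i)$, which lies in $\{0,\dots,ht\}$. Then every node of $S'$ satisfies (A1).

Next, consider a word $w$ of length $\ell\le\rho$ and a block $\{\alpha+1,\dots,\beta\}$ of level $\ell$ that is not heavy for $w$. The nodes with prefix $w$ whose $\ell$-th label lies in this block have total weight

$$F_w(\beta)-F_w(\alpha)<\frac{Q_w(\beta)-Q_w(\alpha)+1}t\le\frac{4h}t.$$

At each level there are $2r$ pairs consisting of a word and a block. So the nodes violating (A2) have total weight at most $\rho\cdot2r\cdot4h/t\le\frac14$.

The accepted nodes therefore carry weight at least $\frac12$. If there are $X$ of them, the Cauchy-Schwarz inequality gives $\frac14\le X\|x\|^2$. By Lemma 6,

$$\sigma(x)\le4X\le24hN/r+512h^4r,$$

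which proves (7).

Put $B=h^3+|c|$. If $B>N$, then $\sigma(x)\le N\le\sqrt{NB}$. Otherwise, let $r$ be the largest power of two not exceeding $\sqrt{N/B}$. Then (7) gives $\sigma(x)\le(48+512)\,h\sqrt{NB}$. $\square$

**Corollary 2.** *For all integers $2\le d\le n$, there is an unweighted graph $G$ on $n$ nodes, with maximum degree less than $d$, such that for every $c\in\mathbb R$*

$$\sigma_c(G)\le1600\,n\,(\log_2d)\sqrt{\frac{(\log_2d)^3+|c|}d}.$$

*Proof.* Let $N=2^h$ satisfy $d/2<N\le d$. Take $\lceil n/N\rceil\le2n/N$ disjoint copies of the graph in Theorem 4, and delete nodes until $n$ remain. Then apply Proposition 1. $\square$

Thus, for $J=[0,L]$ with $1\le L\le d$, the integral bound in Theorem 3 has the correct dependence on $n$, $d$ and $L$, up to a factor $O(\log^{5/2}d)$.

## 7 Replicator Dynamics

The replicator dynamics associated with (1) is

$$\dot x_i=x_i\big((Ax)_i+cx_i-f_c(x)\big),\qquad i\in[n]. \tag{9}$$

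Its stationary points in $\Delta_n$ are exactly the generalized KKT points [4], [3, Theorem 6]. Applying the preceding results to random induced subgraphs shows that stationary points with large support are numerous.

**Theorem 5.** *Let $G$ have $n$ nodes and average degree $d$. Let $J$ be an interval of length $L>0$, let $\varepsilon\in(0,1)$, and put*

$$k=\frac{\varepsilon n}{450\sqrt{1+d/L}}.$$

*For every $c\in J$ outside a set of measure at most $\varepsilon L$, the dynamics (9) has at least $2^{k-1}$ stationary points with pairwise distinct supports, each of effective support at least $k$.*

*Proof.* If $k\le1$, one vertex of the simplex suffices. So assume that $k>1$, which implies $n>450$.

Let $U$ be the set of nodes of degree at most $2d$, and let $T$ be a uniformly random subset of $U$ of size $\lfloor|U|/2\rfloor\ge n/5$. By (4), which is trivially valid also when $d=0$,

$$\frac1L\int_J\mathbb E\Big[\frac1{\sigma_c(G[T])}\Big]\,dc\le\frac{225}n\sqrt{1+\frac dL}=\frac\varepsilon{2k}.$$

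Hence the expectation is at most $1/(2k)$ outside a set of measure at most $\varepsilon L$.

Fix $c$ outside this set. With probability at least $\frac12$ we have $\sigma_c(G[T])\ge k$. In that event, by Proposition 1(a), the set $T$ contains the support of a stationary point with effective support at least $k$. Each such support has at least $k$ elements, so it is contained in $T$ with probability at most $2^{-k}$. There must therefore be at least $2^{k-1}$ such supports. $\square$

## 8 Conclusion

For most parameters in $[0,1]$, every graph has generalized KKT points of effective support $\Omega(n/\sqrt{d+1})$, and hence $\Omega(\sqrt n)$. Up to logarithmic factors, no larger effective support can be guaranteed. The example of the star shows that this is a property of generalized KKT points which ordinary KKT points do not share.

Three questions remain open. The first is whether a polynomial lower bound holds for all unweighted graphs at a prescribed parameter, such as $c=0$ or $c=\frac12$. By Proposition 2(b), a proof for $c=0$ would have to distinguish unweighted graphs from weighted ones. The second is whether the logarithmic factors in Theorem 4 are needed. The third concerns the ordinary support, which Theorem 4 does not bound: in unweighted graphs, very unequal weights might always allow supports much larger than $\sqrt n$.
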